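# RankMatch: Optimal Confidence Intervals for Quantile-Based Distributional Measures Using Model Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictions can supplement scarce labels when estimating quantiles, CVaR and other quantile-based distributional measures. We determine how much they can help. For every joint law of a bounded outcome and its prediction, an explicit formula gives the width of the narrowest confidence interval that is valid in finite samples, up to constant factors in width and sample size. The constants are universal for the mean, VaR, CVaR and Interval VaR at all levels, and no density or non-degeneracy condition is needed. One procedure, RankMatch, attains the formula without knowing the law. The lower bound applies to every valid method. It holds at the law itself when predictions are monotone, and in general after a perturbation of order $1/n$ of the predictions' ranks. The formula identifies the correlation, the pool size and the number of tail labels that a given saving requires. We also construct one confidence set that serves all weighting functions at once, and determine the price of this simultaneity up to a logarithm.

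## 1 Introduction

Gold-standard measurements are often expensive, while model predictions of them are cheap. Prediction-powered inference (PPI) uses a small labeled sample to correct a large pool of predictions (Angelopoulos et al., 2023). QuEst (Deng et al., 2025) brought this idea to tail risks and population segments. It proved central limit theorems for a family of corrected estimators.

Deng et al. close by asking when QuEst and related methods help: how large must the unlabeled pool be, and how strongly must the predictions correlate with the outcomes? A central limit theorem cannot settle this. It describes one estimator, and it fixes the law and the quantile level while the sample grows. In applications a tail may contain only a few labels, scores may be discrete, and predictions may be accurate enough that the limiting variance is no longer the main source of error.

We answer the question in finite samples and for all methods. Our contributions are:

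- **The optimal width.** We give a formula for the narrowest valid interval, a procedure that attains it, and a matching lower bound (Theorem 1).
- **When predictions help.** The saving in labels is limited by three explicit quantities. Predictions can at most square the number of labels, and a pool of quadratic size always suffices (Corollary 2). QuEst can need quadratically more labels than necessary, even with its best fixed weighting function (Proposition 3).
- **All weights at once.** One confidence set matches the optimal interval of every weight made of $m$ simple pieces, at the cost of a factor $m\log n$ in sample size. The factor $m$ is necessary (Theorem 4).

## 2 Background and Related Work

**Definition 1.** Let $F$ be a CDF on $[0,1]$ with quantile function $q$, and let $\mu$ be a probability measure on $(0,1)$. The *quantile-based distributional measure* (QBDM) with weight $\mu$ is $Q_\mu(F)=\int q\,d\mu$.

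**Definition 2.** A weight is *$r$-regular* if it is a sum of at most $r$ measures, each of which is a point mass or has a positive $C^1$ density $\psi$ on an interval with $|\psi'(p)|\le r\psi(p)/(p(1-p))$.

| Measure | Weight $\mu$ | Regularity |
|---|---|---|
| Mean | uniform on $(0,1)$ | $r=1$ |
| VaR | point mass at $\beta$ | $r=1$ for all $\beta$ |
| CVaR | uniform on $(\beta,1)$ | $r=1$ for all $\beta$ |
| Interval VaR | uniform on $(\beta_1,\beta_2)$ | $r=1$ for all $\beta_1,\beta_2$ |
| Gini welfare, expected order statistics | Beta density | depends on the parameters |

**Asymptotic theory.** The efficiency bound for this sampling scheme goes back to Robins et al. (1994); see also Zhang et al. (2019). PPI++ tunes a scalar correction (Angelopoulos et al., 2026). Ji et al. (2025), van der Laan and van der Laan (2026), and Lu et al. (2026) improve efficiency through nonlinear recalibration. Chen et al. (2026) derive sample-size rules from asymptotic variances.

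**Finite samples.** Angelopoulos et al. (2023) give valid intervals for means and quantiles, and Zhao et al. (2020) give intervals for means with control variates. Mani et al. (2025) find the correlation that PPI++ needs to beat the sample mean. Kania et al. (2026) obtain limits for testing with predicted parameters in a Gaussian sequence model. Without predictions, Snell et al. (2023) and Liang and Luo (2023) bound QBDMs through confidence sets for $F$. The closest precedent for our benchmark is Shekhar and Ramdas (2023), who prove instance-dependent lower bounds on interval width for a bounded mean without predictions. We know of no earlier matching finite-sample bounds for QBDMs with predictions.

**Borrowed tools.** Nearest-neighbor imputation is classical (Chen and Shao, 2000; Abadie and Imbens, 2006), and Leluc et al. (2025) use it to accelerate Monte Carlo integration. Our variance estimate uses successive differences, as does the correlation coefficient of Chatterjee (2021). The lower bound follows the two-point approach of Donoho and Liu (1991). We amplify confidence by the standard median trick.

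## 3 The Optimal Width

### 3.1 Setup

An outcome $Y\in[0,1]$ and a real prediction $\tilde Y$ have joint law $P$, and $F$ is the CDF of $Y$. We observe $n$ independent pairs and $N\ge0$ further independent predictions. Put $M=n+N$. Fix $\alpha\in(0,1/10]$ and let $L=\log(1/\alpha)$.

A possibly randomized interval $I$ is *valid* if it covers $Q_\mu(F)$ with probability at least $1-\alpha$ under every joint law. The *optimal width* at $P$ is
$$
w^*_\mu(P;n,M)=\inf\{w:\ \text{some valid } I \text{ has } P(|I|\le w)\ge1-\alpha\}.
$$
The interval in this definition may be tailored to $P$.

**Ranks.** Let $R$ and $U$ be the population ranks of $Y$ and $\tilde Y$, with ties broken by independent uniform variables. Both are uniform on $[0,1]$. We have $Y=q(R)$ and $\tilde Y=\tilde q(U)$, where $\tilde q$ is the quantile function of $\tilde Y$. Let $\nu$ be the image under $F$ of Lebesgue measure on $[0,1)$. Then $q(p)=\nu([0,p))$, which we use to define $q$ on all of $\mathbb R$, and
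$$
Q_\mu(F)=\int_0^1\mu\big((F(t),1)\big)\,dt=\int\mu\big((x,1)\big)\,\nu(dx). \tag{1}
$$

**Blurring.** For $k\ge1$ let $U_k=U+V/k \bmod 1$, with $V$ independent and uniform on $[0,1]$. Let $P_k$ be the law of $(Y,\tilde q(U_k))$. It has the same marginals as $P$, and each rank moves cyclically by at most $1/k$.

Call the predictions *monotone* if $P(Y>t\mid\tilde Y=y)$ is nondecreasing in $y$ for every $t$. Our *benchmark law* is $P^\circ=P_{n/L}$. **For monotone predictions, every result also holds with $P^\circ=P$.**

Some blurring is unavoidable for general laws. Let $\tilde Y$ be uniform and $Y=f(\tilde Y)$, where $f$ is a random binary pattern on a fine grid. An interval tailored to $f$ has a perfect predictor. But as the grid is refined, the law of the data, averaged over $f$, converges in total variation to one with independent fair labels. So no single method can exploit every $f$.

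### 3.2 Methods

Fix $1\le k\le K$, which will be of order $n/L$ and $M/L$. For a finite nonnegative measure $\eta$ on $[0,1]$ with total mass $|\eta|$, put $\phi_\eta=\eta([0,R))$ and
$$
\|\eta\|^2=\frac{\mathbb E\operatorname{Var}(\phi_\eta\mid U_k)}{k}+\frac{\operatorname{Var}(\phi_\eta)}{K}+\frac{|\eta|^2}{k^2}. \tag{2}
$$
The first term is label noise that the predictions leave unexplained. The second is noise in the pool. The third accounts for outcomes too rare to appear among the labels.

The resolution of the problem at quantile level $x$ is $\Delta(x)=\|\delta_x\|$. Write $[x\pm d]$ for $[x-d,x+d]$. We smooth the weight at this resolution and then apply (2):
$$
\psi_\Delta(x)=\frac{\mu([x\pm\Delta(x)])}{\Delta(x)},\qquad
\mathcal W_\mu(P;k,K)=\|\psi_\Delta\,\nu\|. \tag{3}
$$

RankMatch is built from one operation. Sort labeled and unlabeled points together by their predictions, give each unlabeled point the label of the next labeled point in cyclic order, and take the empirical CDF of the imputed labels. This is an exactly unbiased estimate of $F$. Differences between successive labels estimate the norm (2). Appendix A.3 assembles these ingredients into an interval that uses the predictions only through their order.

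**Theorem 1.** *There are constants $B,C$, depending only on $r$, such that the following holds for every $r$-regular $\mu$, every $P$, every $\alpha\le1/10$ and all $M\ge n$.*

*(a) If $n\ge BL$, RankMatch is valid. Under each of $P$ and $P_{n/L}$, with probability at least $1-\alpha$ it covers $Q_\mu(F)$ and has width at most*
$$
C\,\mathcal W_\mu\Big(P;\frac{n}{BL},\frac{M}{BL}\Big).
$$

*(b) If $n\ge L$, then*
$$
w^*_\mu(P^\circ;n,M)\ \ge\ \frac1C\,\mathcal W_\mu\Big(P;\frac{Bn}{L},\frac{BM}{L}\Big).
$$

Thus RankMatch, given $B^2$ times the data, is within a factor $C^2$ of every valid interval tailored to the benchmark law. We place a constant inside $\mathcal W$ because, when $F$ has gaps, the width can drop abruptly as the sample grows.

### 3.3 When Do Predictions Help?

Take $k=n/L$, $K=M/L$, $\eta=\psi_\Delta\nu$ and $\phi=\phi_\eta$. The variable $\phi$ is a smoothed influence function. For CVaR and Interval VaR it is, roughly, a multiple of the outcome clipped to a slightly widened quantile window. When $\operatorname{Var}\phi>0$, let $\rho^2=\operatorname{Var}\mathbb E[\phi\mid U_k]/\operatorname{Var}\phi$. Then
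$$
\mathcal W_\mu^2=\frac{L\operatorname{Var}\phi}{n}\left[(1-\rho^2)+\frac{n}{n+N}+\frac{L\,|\eta|^2}{n\operatorname{Var}\phi}\right]. \tag{4}
$$
The factor in front is the classical variance, scaled for the confidence level. Reducing it $\kappa$-fold requires three conditions, which together also suffice up to a constant:

1. The correlation ratio satisfies $1-\rho^2\lesssim1/\kappa$.
2. The pool satisfies $n+N\gtrsim\kappa n$.
3. The number of labels satisfies $n\operatorname{Var}\phi/|\eta|^2\gtrsim\kappa L$.

For the mean, $\psi_\Delta\asymp1$, so (4) holds up to constants with $\phi=Y$ and $|\eta|=1$.

For VaR, Lemma 5 below gives, with $\Delta=\Delta(\beta)$,
$$
c\,[q(\beta+\Delta/3)-q(\beta-\Delta/3)]\le\mathcal W_\mu\le q(\beta+3\Delta)-q(\beta-3\Delta),
$$
$$
\Delta^2=\frac{L\beta(1-\beta)}{n}\left[(1-\rho_\beta^2)+\frac{n}{n+N}+\frac{L}{n\beta(1-\beta)}\right].
$$
Here $\rho_\beta$ is the correlation ratio of $\mathbf 1\{R>\beta\}$ on $U_k$. The third condition now says that about $\kappa L$ labels must fall in the tail, however good the model is.

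**Corollary 2.** *Let $\mu$ be $r$-regular and $n\ge L$, and let $C$ be a sufficiently large constant depending only on $r$. Each of the following datasets yields a valid interval that, for every $P$ and $M$, has width at most $Cw^*_\mu(P^\circ;n,M)$ with probability at least $1-\alpha$:*

*(i) $Cn^2/L$ labels and no predictions;*

*(ii) $Cn$ labeled pairs and $Cn^2/L$ further predictions.*

The quadratic saving in (i) does occur, and QuEst can miss it. Let $F_n$ be the empirical CDF of the labels, and $\tilde F_n,\tilde F_N$ those of the labeled and unlabeled predictions. The most general estimator of Deng et al. is
$$
\hat Q=Q_\mu(F_n)+Q_{\tilde\mu}(\tilde F_N)-Q_{\tilde\mu}(\tilde F_n),
$$
where $\tilde\mu$ is a finite signed weight.

**Proposition 3.** *Let $\tilde Y$ be uniform on $[0,1]$, let $Y=\mathbf 1\{\tilde Y>1/2\}$, and let the target be CVaR at level $1/2$. Take $N=n^2$ and $\alpha=1/10$. RankMatch has width $O(1/n)$ with probability at least $0.9$. For large $n$ and every non-random $\tilde\mu$, even one chosen with knowledge of $P$ and $n$, the error of $\hat Q$ exceeds $1/(120\sqrt n)$ with probability more than $0.1$.*

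## 4 Extension: All Weights at Once

A user may want to choose $\mu$ after seeing the data, or to use an irregular weight. A confidence set $\mathcal C$ for $F$ allows both, by reporting the range $Q_\mu(\mathcal C)$.

Compute $\Delta$ at $k=n/L$ and $K=M/L$, using $U$ in place of $U_k$ if $P^\circ=P$. A measure carried by an interval $[a,b]$ is

- a *short block* if $b-a\le k\Delta(a)^2/4$, which holds whenever $b-a\le1/(4k)$;
- a *flat block* if it has a density on $[a,b]$ whose total variation is at most its infimum.

**Theorem 4.** *The following holds with a universal constant $C$.*

*(a) From $n'\ge2$ labeled pairs and $M'$ predictions in total, one can construct $\mathcal C$ with the following property. Under every $P$, with probability at least $1-\alpha$, we have $F\in\mathcal C$ and*
$$
\operatorname{diam}Q_\mu(\mathcal C)\le C\,w^*_\mu(P^\circ;n,M)+\tau .
$$
*This holds simultaneously for all $L\le n\le M$ and $m\ge1$ with $\min(n'/n,M'/M)\ge Cm\log n'$, and all $\mu$ that are sums of $m$ short or flat blocks and a remainder of mass $\tau$.*

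*(b) Let $\alpha=1/10$, $m\ge C$, $n\ge Cm^2$, $M=m^2n$ and $1\le\Lambda\le m$. Consider a valid confidence set built from $n'$ labeled pairs and any number of predictions. Suppose that under every monotone $P$, with probability at least $0.9$, it satisfies $\operatorname{diam}Q_\mu(\mathcal C)\le\Lambda w^*_\mu(P;n,M)$ for all step densities with $m$ steps. Then $n'\ge mn/(C\Lambda^2)$.*

In two broad cases, part (a) loses only logarithms.

- **Every QBDM, when the attainable gain is bounded.** Let $\kappa=\min\{M/n,\ \sup_x(1-\rho_x^2)^{-1}\}$. Then $k\Delta(x)^2\ge\max\{x(1-x)/\kappa,1/k\}$, so every weight is a sum of $O(\kappa\log n)$ short blocks. This includes the whole regime $N=O(n)$.
- **Every unimodal density, for any predictions and pool.** This includes all spectral risk measures. Cut the density at dyadic heights between $n^{-2}$ and $4n$. The part above $4n$ is short, and the part below $n^{-2}$ is the remainder. Hence $m=O(\log n)$ and $\tau\le n^{-2}$.

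## 5 Conclusion

The value of predictions for a QBDM is described by one formula: smooth the weight at the resolution the data allow, then add the errors from unexplained label noise, the pool and unseen outcomes. Matching on ranks attains this formula, and no valid method improves on it at the benchmark law beyond constants.

We have not optimized those constants. The results therefore do not decide whether a small saving, such as 20%, is available, and we make no claim about the practical width of the intervals as constructed. We also leave open the optimal dependence on the number of blocks when a single irregular weight is fixed in advance.

## Appendix A: Theory Results

The constants $c,C$ and those implied by $\asymp$ depend at most on $r$. We apply $Q_\mu$ and $\mathcal W_\mu$ to finite measures of any mass.

### A.1 Properties of the Norm

A *scale* is a triple $(Z,k,K)$, where $1\le k\le K$ and $Z$ is jointly distributed with the uniform variable $R$. It defines $\|\cdot\|$, $\Delta$ and $\mathcal W$ by (2) and (3), with $Z$ in place of $U_k$. The norm comes from the positive semidefinite kernel
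$$
\Gamma(x,y)=\frac{\mathbb E\operatorname{Cov}(\mathbf 1\{R>x\},\mathbf 1\{R>y\}\mid Z)}{k}+\frac{x\wedge y-xy}{K}+\frac1{k^2},
$$
through $\langle\eta,\eta'\rangle=\iint\Gamma\,d\eta\,d\eta'$.

**Lemma 5.** *Every scale has the following properties.*

*(i) If $x,y\in[a,b]$, then $k^{-2}\le\Gamma(a,b)\le\Gamma(x,y)$. The kernel is $(2/k)$-Lipschitz in each argument, and $\Delta(x)^2\le2x(1-x)/k+k^{-2}$. The norm is monotone in $\eta$.*

*(ii) $\Delta^2$ is $(4/k)$-Lipschitz and $\Delta$ is $2$-Lipschitz. If $|x-y|\le A\Delta(x)$, then*
$$\Delta(x)^2\le(2+4A^2)\Gamma(x,y)\le(2+4A^2)\Delta(y)^2.$$

*(iii) $\|\eta\|\le\int\Delta\,d\eta$. If $\eta$ is carried by $[p\pm A\Delta(p)]$, then $\int\Delta\,d\eta\le C_A\|\eta\|$.*

*Proof.* (i) For $x\le y$ the conditional covariance equals $P(R\le x\mid Z)P(R>y\mid Z)$. This gives the ordering, the lower bound and monotonicity of the norm. Moving one argument from $x$ to $y$ changes the conditional covariance by at most $P(x<R\le y\mid Z)$. The same facts hold for the unconditional term.

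(ii) The Lipschitz bounds follow from (i) and $\Delta\ge1/k$. Moreover,
$$
\Delta(x)^2\le\Gamma(x,y)+2A\Delta(x)/k\le\Gamma(x,y)+\tfrac12\Delta(x)^2+2A^2/k^2,
$$
and $k^{-2}\le\Gamma(x,y)\le\Delta(y)^2$.

(iii) The first claim is the triangle inequality. For $x,y\in[p\pm A\Delta(p)]$, part (ii) shows that $\Delta(x)$, $\Delta(y)$ and $\Delta(p)$ are comparable. Applying (ii) again gives $\Gamma(x,y)\ge c_A\Delta(x)\Delta(y)$. ∎

Cut an $r$-regular weight at $1/(4k)$ and $1-1/(4k)$. This writes it as a sum of at most $3r$ blocks of two kinds.

- A *tiny* block is carried by an interval of length at most $1/(4k)$.
- A *smooth* block has a density $\psi$ as in Definition 2 on an interval $J\subset[1/(4k),1-1/(4k)]$.

On a smooth block, Lemma 5(i) gives $\Delta(p)\le5\min(p,1-p)$. Hence
$$
\psi(p')\asymp\psi(p)\quad\text{for } p,p'\in J \text{ with } |p-p'|\le\Delta(p)/12. \tag{5}
$$
Flat blocks also satisfy (5).

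For $\phi=\phi_\eta$, let $f(u)=\mathbb E[\phi\mid U=u]$, extended periodically. Define
$$
v=\mathbb E\operatorname{Var}(\phi\mid U),\quad v_k=\mathbb E\operatorname{Var}(\phi\mid U_k),\quad \omega(s)=\int_0^1(f(u+s)-f(u))^2du .
$$
Let $V,V'$ be independent uniforms and $f_j$ the Fourier coefficients of $f$. Then
$$
v_k-v=\tfrac12\mathbb E\,\omega\Big(\frac{V-V'}k\Big)=\sum_{j\ne0}|f_j|^2\Big(1-\frac{\sin^2(\pi j/k)}{(\pi j/k)^2}\Big). \tag{6}
$$
The last factor is of order $\min(1,j^2/k^2)$. Since $\omega(s)=\sum_j4|f_j|^2\sin^2(\pi js)$, we obtain
$$
\omega(s)\le C(1+k^2s^2)\,v_k. \tag{7}
$$

**Lemma 6.** *Let $\|\cdot\|$ be the norm of $P$ at $(k,K)$. Suppose $k'\ge Tk$, $K'\ge TK$, $T\ge1$ and $k_1\ge k$. Then the norms of $P$ and of $P_{k_1}$ at $(k',K')$ are at most $CT^{-1/2}\|\cdot\|$. For monotone predictions, $\|\cdot\|$ is at most $\sqrt2$ times the norm of the scale $(U,k,K)$.*

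*Proof.* For the first claim it suffices to bound the expected conditional variance by $Cv_k$. Under $P$ this follows from (6) and (7).

Under $P_{k_1}$, let $U'$ be the rank of $\tilde q(U_{k_1})$. Since $f(u)$ depends only on $\tilde q(u)$, we have $f(U')=f(U_{k_1})$. Predicting $\phi$ by $f(U'+V'/k')$ gives the error
$$
[\phi-f(U)]+[f(U)-f(U_{k_1})]+[f(U')-f(U'+V'/k')].
$$
Each bracket has mean square at most $Cv_k$, by $v\le v_k$ and (7).

For monotone predictions, $f$ is nondecreasing on $[0,1)$ with values in $[0,|\eta|]$. Thus $\omega(s)\le2|\eta|^2|s|$, and (6) gives $v_k\le v+|\eta|^2/k$. ∎

### A.2 The Matching Estimator

A *fold* consists of $k\ge3$ labeled pairs and $K\ge k$ further predictions. Let $\hat F$ be the empirical CDF of the labels imputed as in Section 3.2. Let $\hat G$ be the empirical CDF of their ranks $R$, so that $\hat F=\hat G\circ F$.

Write $\phi_i$ for the value of $\phi_\eta$ at labeled point $i$. Write $i^-$ and $i^+$ for its labeled neighbors in cyclic order. Put
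$$
D=\frac1k\sum_i(\phi_i-\phi_{i^+})^2,\qquad \hat s(\eta)^2=\frac Dk+\frac{D_0}K+\frac{|\eta|^2}{k^2},
$$
where $D_0$ is the statistic $D$ computed in an independent random cyclic order.

We will use $\hat s(\eta)$ in two cases, and it is computable in both. If $\eta=\delta_x$ and $x$ is zero or the rank of an observed label, it needs only comparisons of labels and tie-breakers. If $\eta$ is the image under $F$ of a known measure $g(t)\,dt$, then $\phi_\eta=\int_0^Yg$ and $|\eta|=\int_0^1g$.

**Lemma 7.** *For every $P$ and fixed $\eta$, with $\|\cdot\|$ the norm of $P$ at $(k,K)$,*
$$
\mathbb E\Big(\int(\hat G(x)-x)\,\eta(dx)\Big)^2\le C\|\eta\|^2,
$$
*and $c\|\eta\|\le\hat s(\eta)\le C\|\eta\|$ with probability at least $0.99$.*

*Proof.* We use the Efron–Stein inequality in this form: if $X$ is a function of independent points and $X_i$ does not depend on point $i$, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$.

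The integral equals $\mathbb E\phi-\bar\phi$, where $\bar\phi$ is the average imputed value of $\phi$. Let $S_i$ be the length of the arc from $U_{i^-}$ to $U_i$. Given the labeled points, the imputed values are i.i.d. with mean $X=\sum_iS_i\phi_i$.

The offsets $U_j-U_i \bmod 1$, $j\ne i$, are i.i.d. uniform and independent of point $i$. So $S_i$ is Beta$(1,k-1)$ and independent of $\phi_i$. Each imputed value therefore has the law of $\phi$. It follows that $\bar\phi$ is unbiased and
$$\operatorname{Var}\bar\phi\le\operatorname{Var}X+\operatorname{Var}(\phi)/K.$$
Deleting point $i$ changes $X$ by $S_i(\phi_i-\phi_{i^+})$. Given the offsets, $(\phi_i-\phi_{i^+})^2$ has mean $2v+\omega(S_{i^+})$. By (7) and $\mathbb ES_i^4\le24/k^4$,
$$
\operatorname{Var}X\le k\,\mathbb E\big[S_i^2(2v+\omega(S_{i^+}))\big]\le Cv_k/k .
$$
This proves the first claim.

Next, $\mathbb ED=2v+\mathbb E\omega(S_{i^+})\asymp v_k$. The upper bound follows from (7). The lower bound follows from (6), since $S_{i^+}$ has density at least $ck$ on $[0,1/k]$.

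Deleting point $i$ changes $kD$ by $2|\phi_{i^-}-\phi_i||\phi_i-\phi_{i^+}|$ in absolute value. Hence $\operatorname{Var}D\le4|\eta|^2\mathbb ED/k$. By Chebyshev's inequality, with probability at least $0.995$,
$$|D-\mathbb ED|\le\tfrac12\mathbb ED+C|\eta|^2/k.$$
The same holds for $D_0$, whose mean is $2\operatorname{Var}\phi$. The term $|\eta|^2/k^2$ in $\hat s^2$ absorbs both additive errors. ∎

### A.3 The Interval and the Upper Bound

**Proposition 8.** *Let $\mu$ be $r$-regular. There is $\varepsilon>0$ such that, for all $k\ge1$ and integers $K'\ge k'\ge k/\varepsilon$, there is a valid interval using at most $CL$ folds of size $(k',K')$ with the following property. Let $\|\cdot\|'$ be the norm of the true law at $(k',K')$. For every scale $(Z,k,K)$ with $\|\cdot\|'\le\varepsilon\|\cdot\|$, with probability at least $1-\alpha$ the interval covers $Q_\mu(F)$ and has width at most $C\mathcal W_\mu$ at that scale.*

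*Proof.* First let $\mu$ be one tiny or smooth block on $J=[a,b]$. We use four folds, indicated by subscripts, to succeed with probability $0.9$. Primed norms and resolutions refer to $(k',K')$.

Put $d_p=A\Delta'(p)$. Suppose $d\ge d_p$, $x\in[0,1]$ and $|x-p|\le2d$. Then $\Delta'(x)^2\le\Delta'(p)^2+8d/k'\le9d^2/A$. By Lemma 7 we may fix $A\ge1$ so large that
$$
P\big(|\hat G(x)-x|\ge d/2\big)\le10^{-3}. \tag{8}
$$
When we apply (8) at a point outside $[0,1]$, the conclusion drawn from it is automatic.

*Step 1: estimate the resolution.* For $p\in\{a,b\}$, apply (8) at $p\pm d_p$. By monotonicity, outside an event of probability $0.004$,
$$
\hat G_1(x)<p\ \text{ for } x\le p-d_p,\qquad \hat G_1(x)>p\ \text{ for } x\ge p+d_p. \tag{9}
$$
Then $\hat x_p=\inf\{x\in[0,1]:\hat G_1(x)\ge p\}$ lies within $d_p$ of $p$, so $\Delta'(\hat x_p)\asymp\Delta'(p)$. Let $\hat d_p$ be a suitable constant multiple of $\hat s_2(\delta_{\hat x_p})$. With further failure probability $0.02$, both endpoints satisfy $2d_p\le\hat d_p\le Cd_p$.

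*Step 2: bracket the window.* Define
$$
\mathcal T=\{t\in[0,1):a-\hat d_a\le\hat F_3(t)\le b+\hat d_b\},
$$
$$
J'=[a-d_a,\,b+d_b],\qquad J''=[a-2\hat d_a,\,b+2\hat d_b].
$$
Apply (8), conditionally on the first two folds, at $a-\hat d_a/2$, $a-2\hat d_a$, $b+\hat d_b/2$ and $b+2\hat d_b$. With further failure probability $0.004$,
$$
\{t:F(t)\in J'\}\subset\mathcal T\subset\{t:F(t)\in J''\}.
$$
On the same event, the length $t_0$ of $\{t\in[0,1):\hat F_3(t)<a-\hat d_a\}$ satisfies $t_0\le q(a)\le q(b)\le t_0+|\mathcal T|$. Hence
$$I_1=\mu(J)\,[t_0,\,t_0+|\mathcal T|]$$
covers $Q_\mu(F)$ and has width at most $\mu(J)\nu(J'')$. For a tiny block, output $I_1$.

*Step 3: bound the plug-in error of a smooth block.* Let $\bar x$ be the point of $J$ nearest to $x$, and put $\bar\psi(x)=\psi(\bar x)$ and $e(x)=\hat G_1(x)-x$. On $J$, Lemmas 5 and 7 give $\mathbb Ee(x)^2\le Cx(1-x)/k'$.

Take a grid $(x_j)$ from $a$ to $b$ with unit spacing on the logit scale, the last gap possibly smaller. The probability that $\hat G_1$ moves some $x_j$ by more than one logit unit is at most
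$$\sum_j \frac{C}{k'x_j(1-x_j)}\le \frac{Ck}{k'}\le0.01$$
for small $\varepsilon$. Otherwise, monotonicity gives
$$
\big|\operatorname{logit}\overline{\hat G_1(x)}-\operatorname{logit}\bar x\big|\le2\quad\text{for all }x\in[0,1]. \tag{10}
$$
By (1),
$$
Q_\mu(F)-Q_\mu(\hat F_1)=\int\Big(\int_x^{\hat G_1(x)}\psi\,\mathbf 1_J\Big)\nu(dx).
$$
On the events (9) and (10), the inner integral vanishes for $x\notin J'$. We split $J'$ in two.

On $J^\circ=[a+d_a,b-d_b]$, which may be empty, $\hat G_1(x)$ lies in $J$. The inner integral is
$$\psi(x)e(x)+O\Big(\frac{\psi(x)e(x)^2}{x(1-x)}\Big).$$
By Lemma 7, the $\nu$-integral of the first term has mean absolute value at most $C\|\psi\nu|_{J^\circ}\|'$. The $\nu$-integral of the second has mean at most $(C/k')\int_{J^\circ}\psi\,d\nu\le C\|\psi\nu|_{J^\circ}\|'$.

The rest of $J'$ lies in $[a\pm d_a]\cup[b\pm d_b]$. There the inner integral is at most $C\bar\psi(x)|e(x)|$ in absolute value. Since $\mathbb E|e(x)|\le C\Delta'(x)$, Lemma 5(iii) bounds the mean contribution of each of the two parts by $C\|\bar\psi\nu|_{J'}\|'$.

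Markov's inequality now gives, with further failure probability $0.01$,
$$
|Q_\mu(\hat F_1)-Q_\mu(F)|\le C\|\bar\psi\nu|_{J'}\|'.
$$

*Step 4: estimate that bound.* Let $\hat\eta$ be the image under $F$ of $\bar\psi(\hat F_1(t))\mathbf 1_{\mathcal T}(t)\,dt$. By Step 2 and (10),
$$c\bar\psi\nu|_{J'}\le\hat\eta\le C\bar\psi\nu|_{J''}.$$
With further failure probability $0.01$, the interval $I_2=[Q_\mu(\hat F_1)\pm C\hat s_4(\hat\eta)]$ covers $Q_\mu(F)$ and has width at most $C\|\bar\psi\nu|_{J''}\|'$. Output the shorter of $I_1$ and $I_2$. The total failure probability is below $0.1$ under every law.

*Step 5: compare with $\mathcal W$.* Now assume $\|\cdot\|'\le\varepsilon\|\cdot\|$. For small $\varepsilon$, the set $J''\cap[0,1]$ lies in
$$J^+=[a-\Delta(a)/10,\ b+\Delta(b)/10]\cap[0,1].$$

Suppose $b-a\le\Delta(a)/4$, as holds for every tiny block. Since $\Delta$ is $2$-Lipschitz, $J\subset[x\pm\Delta(x)]$ for all $x\in J^+$, and $J^+\subset[a\pm\Delta(a)]$. So $\psi_\Delta=\mu(J)/\Delta$ on $J^+$. Lemma 5(iii) gives $\mathcal W_\mu\ge c\mu(J)\nu(J^+)\ge c|I_1|$.

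Otherwise $\Delta\le6(b-a)$ on $J$. For $x\in J^+$, the interval $J\cap[\bar x\pm\Delta(\bar x)/12]$ has length at least $\Delta(\bar x)/12\ge c\Delta(x)$ and lies in $[x\pm\Delta(x)]$. By (5), $\psi_\Delta\ge c\bar\psi$ on $J^+$. Hence $\mathcal W_\mu\ge c\|\bar\psi\nu|_{J^+}\|\ge c|I_2|$.

*Step 6: amplify and sum.* Repeat the construction independently an odd number of times, of order $L+\log(3r)$. Take the median left endpoint and the median right endpoint. By Hoeffding's inequality, a majority of the runs succeed with probability at least $1-\alpha/(3r)$. The median interval then covers the target and has width at most $C\mathcal W_\mu$.

For a general $r$-regular weight, add the intervals of its at most $3r$ blocks $\mu_j$, and use $\mathcal W_{\mu_j}\le\mathcal W_\mu$. ∎

**Proof of Theorem 1(a).** Put $k=n/(BL)$, $K=M/(BL)$, $k'=\lceil Tk\rceil$ and $K'=\lceil TK\rceil$. For a large constant $T$, Lemma 6 gives the hypothesis of Proposition 8 for the scale $(U_k,k,K)$ of $P$. This holds whether the data come from $P$ or from $P_{n/L}$.

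For every sufficiently large $B$, the folds need at most $n/2$ labeled pairs and $M/2$ further predictions. These are available, because unused labeled pairs can serve as predictions. RankMatch is the resulting interval. ∎

### A.4 The Lower Bound

Let the subscript $0$ refer to the *benchmark scale* $(Z,k_0,K_0)$, with $k_0=n/L\ge1$ and $K_0=M/L$. Here $Z=U_{k_0}$, or $Z=U$ if $P^\circ=P$. In both cases $P^\circ$ is the law of $(q(R),\tilde q(Z))$.

Put $c_0=1/100$. For $\eta\ne0$ define
$$
h(x)=c_0\,\langle\delta_x,\eta\rangle_0/\|\eta\|_0 .
$$
Cauchy–Schwarz gives $0<h\le c_0\Delta_0$. By Lemma 5(i) and $|\eta|\le k_0\|\eta\|_0$, the function $h$ is $2c_0$-Lipschitz.

**Lemma 9.** *For every weight $\mu$ and every $\eta\neq 0$,*
$$
w^*_\mu(P^\circ;n,M)\ge\tfrac12\int\mu\big((x-h(x),\,x+h(x)]\big)\,\nu(dx).
$$

*Proof.* Let $\phi=\phi_\eta$ and $\lambda=c_0/\|\eta\|_0$, and set
$$
\xi=\frac\lambda{k_0}\big(\phi-\mathbb E[\phi\mid Z]\big)+\frac\lambda{K_0}\big(\phi-\mathbb E\phi\big),\qquad \zeta=\frac{\lambda|\eta|}{k_0^2}.
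$$
Then $\mathbb E\xi=0$, $|\xi|\le2c_0$ and $\zeta\le c_0/k_0$. Also
$$
\mathbb E\xi^2\le2c_0^2/k_0,\qquad \mathbb E\big(\mathbb E[\xi\mid Z]\big)^2\le c_0^2/K_0,\qquad \mathbb E[\xi\mathbf 1\{R>x\}]+\zeta=h(x).
$$

Define $P_+$ by tilting the law of $(R,Z)$ by $1+\xi$, and then resetting $Y$ to $1$ on the lowest $\zeta$-fraction of values of $R$. Define $P_-$ by tilting by $1-\xi$ and resetting $Y$ to $0$ on the highest $\zeta$-fraction. For $t\in[0,1)$ and $x=F(t)$, their outcome CDFs at $t$ are $(x-h(x))_+$ and $\min(1,x+h(x))$. By (1), their QBDMs differ by the integral in the statement. So one of them differs from $Q_\mu(F)$ by at least half that integral.

Let $H^2$ denote one minus the Hellinger affinity. The tilt has $H^2\le\mathbb E\xi^2/2$, and the reset has $H^2\le\zeta$. By the triangle inequality for $H$, a labeled pair has $H^2\le4c_0/k_0$ between $P^\circ$ and either alternative. The reset does not affect predictions, so an unlabeled prediction has $H^2\le c_0/K_0$.

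The squared affinity of the full datasets is therefore at least
$$\exp(-16c_0n/k_0-4c_0N/K_0)\ge\alpha^{1/5}.$$
By Le Cam's inequality, the two error probabilities of any test sum to at least $\alpha^{1/5}/2$. This exceeds $3\alpha$ for $\alpha\le1/10$.

Suppose a valid interval were shorter than the difference of the two QBDMs with $P^\circ$-probability at least $1-\alpha$. Decide for the alternative exactly when the interval contains its QBDM. This test has error probabilities at most $2\alpha$ and $\alpha$, a contradiction. ∎

The next lemma finds one perturbation that is hard for $m$ blocks at once. It loses only $\sqrt m$ because the kernel is nonnegative.

**Lemma 10.** *Let $\mu\ge\mu_1+\dots+\mu_m$, where each $\mu_j$ is a short, flat or smooth block at the benchmark scale. Let another scale satisfy $\|\cdot\|\le\varepsilon m^{-1/2}\|\cdot\|_0$, for a sufficiently small universal $\varepsilon$. For a measure $\sigma$ put $g_\sigma(x)=\sigma([x\pm3\Delta(x)])$, and define*
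$$
E_j=\int g_{\mu_j}\,d\nu\ \text{ for short blocks},\qquad E_j=\|(g_{\mu_j}/\Delta)\,\nu\|\ \text{ otherwise}.
$$
*Then $\sum_jE_j\le Cw^*_\mu(P^\circ;n,M)$.*

*Proof.* Let $J_j$ be the interval of block $j$. We form at most $3m$ groups of test measures.

- A short block contributes one group, $\{\delta_x:x\in J_j\}$.
- Any other block, with density $\psi_j$, contributes three singleton groups: the point masses at its two endpoints, and $\psi_j\nu|_{J_j}$ if this is nonzero.

Normalize all test measures in $\|\cdot\|_0$. All their inner products are nonnegative, and within a group they are at least $1/4$. Indeed, on a short interval $[a,b]$, Lemma 5 gives $\Gamma_0(x,y)\ge\Gamma_0(a,b)\ge\Delta_0(a)^2/2$ and $\Delta_0(x)^2\le2\Delta_0(a)^2$.

Let $\eta$ be a mixture of the normalized test measures with the smallest norm. It exists by compactness and continuity of $\Gamma_0$. If its group weights are $\gamma_i$, then
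$$\|\eta\|_0^2\ge\tfrac14\sum_i\gamma_i^2\ge\frac1{12m}.$$
First-order optimality gives $\langle\eta,\eta'\rangle_0\ge\|\eta\|_0^2$ for every normalized test measure $\eta'$. So the function $h$ associated with $\eta$ satisfies, for every test measure,
$$
\int h\,d\eta'\ge\frac{c_0\|\eta'\|_0}{\sqrt{12m}}\ge50\,\|\eta'\|. \tag{11}
$$

Let $\Omega_j=\int\mu_j((x-h(x),x+h(x)])\,\nu(dx)$. By Lemma 9 it suffices to show $E_j\le C\Omega_j$.

Put $\mathcal D=\{x:h(x)>3\Delta(x)\}$. Then $\int_{\mathcal D}g_{\mu_j}\,d\nu\le\Omega_j$. By Lemma 5(iii), the set $\mathcal D$ contributes at most $\Omega_j$ to either form of $E_j$.

Suppose $[x\pm3\Delta(x)]$ contains an endpoint $p$ of $J_j$. Lemma 5(ii) gives $\Delta(p)\ge\Delta(x)/7$. By (11), $h(x)\ge50\Delta(p)-6c_0\Delta(x)>3\Delta(x)$, so $x\in\mathcal D$. For a short block, (11) also gives $J_j\subset\mathcal D$. Then $g_{\mu_j}$ vanishes off $\mathcal D$, and we are done.

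For another block, any $x\notin\mathcal D$ with $g_{\mu_j}(x)>0$ must have $[x\pm3\Delta(x)]\subset J_j$ and $h(x)\le|J_j|/2$. If there is no such $x$, we are again done. If there is one, the Lipschitz bound gives $h\le|J_j|$ throughout $J_j$.

Both $h$ and $3\Delta$ are at most $\Delta_0/12$, so (5) applies at the benchmark scale. It gives $g_{\mu_j}/\Delta\le C\psi_j\mathbf 1_{J_j}$ off $\mathcal D$. It also gives $\mu_j((x-h(x),x+h(x)])\ge c\psi_j(x)h(x)$ on $J_j$. Using (11),
$$
E_j\le\Omega_j+C\|\psi_j\nu|_{J_j}\|\le\Omega_j+C\int_{J_j}h\,\psi_j\,d\nu\le C\Omega_j .\qquad∎
$$

**Proof of Theorem 1(b).** Cut $\mu$ into at most $3r$ tiny or smooth blocks at $k_0$. Tiny blocks are short. For every sufficiently large $B$, Lemma 6 shows that the norm of $P$ at $(Bk_0,BK_0)$ satisfies the hypothesis of Lemma 10, for either choice of $P^\circ$. At that scale,
$$\mathcal W_\mu\le\sum_j\mathcal W_{\mu_j}\le\sum_jE_j\le Cw^*_\mu(P^\circ;n,M).\qquad∎$$

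### A.5 Proofs for Section 3.3

**Proof of Corollary 2.** By Theorem 1(b), it suffices to apply Proposition 8 to the scale of $P$ at $(k,K)=(Bn/L,BM/L)$. The interval in that proposition does not depend on $K$. Let $T$ be a large constant.

For (i), use constant predictions and $k'=K'=\lceil Tk^2\rceil$. Then $\|\eta\|'^2\le2|\eta|^2/k'\le(2/T)\|\eta\|^2$.

For (ii), use $k'=\lceil Tk\rceil$ and $K'=\lceil Tk^2\rceil$. Then $v_{k'}\le Cv_k$ and $\operatorname{Var}(\phi_\eta)/K'\le|\eta|^2/(Tk^2)$. Hence $\|\eta\|'^2\le(C/T)\|\eta\|^2$. ∎

**Proof of Proposition 3.** Here $\nu=\delta_{1/2}$, the predictions are monotone, and $\mathbf 1\{R>1/2\}$ is a function of $U$. By Lemma 6,
$$\mathcal W_\mu\le2\Delta(1/2)\le C(k^{-1}+K^{-1/2}).$$
Theorem 1(a) gives the first claim.

Write the error of $\hat Q$ as $X_1+X_2$. Here $X_1=\min(0,2\bar Y-1)$ is the error of $Q_\mu(F_n)$, and $X_2$ is the correction. We have $P(X_1=0)\ge1/2$. For large $n$, the central limit theorem gives $P(X_1\le-0.2/\sqrt n)\ge0.4$.

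Suppose $P(|X_1+X_2|>e)\le0.1$. Then
$$P(|X_2|\le e)\ge0.4,\qquad P(X_2\ge0.2/\sqrt n-e)\ge0.3.$$
The variable $X_2$ is linear in two independent vectors of uniform order statistics, which are jointly uniform on a convex set. So it is log-concave or constant. A log-concave density with standard deviation $s$ is bounded by $1/s$ (Lovász and Vempala, 2007). Thus $s\le5e$.

By Chebyshev's inequality, both displayed events meet $\{|X_2-\mathbb EX_2|\le2s\}$. Hence $0.2/\sqrt n-2e\le4s\le20e$, and $e\ge1/(110\sqrt n)$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Consider the grid of multiples of $1/n'$. Take all uniform weights on intervals with grid endpoints, and all point masses at interior grid points. There are at most $n'^2$ such weights, and each is $1$-regular. Run RankMatch for each at level $\alpha/n'^2$. Let $\mathcal C$ be the set of CDFs consistent with all these intervals.

The relevant scale is that of $P$ at
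$$(k,K)=\frac{(n',M')}{B(L+2\log n')}.$$
If $k<1$, let $\mathcal C$ contain all CDFs; no $(n,M,m)$ then meets the hypothesis. Otherwise, by Lemma 6, this scale satisfies the hypothesis of Lemma 10 for every admissible $(n,M,m)$.

With probability at least $1-\alpha$, we have $F\in\mathcal C$, and every $G\in\mathcal C$ and grid weight $\sigma$ satisfy
$$
\operatorname{err}(\sigma):=|Q_\sigma(G)-Q_\sigma(F)|\le C\mathcal W_\sigma .
$$
For a grid point $p$, Lemma 5(iii) gives $\mathcal W_{\delta_p}\le\nu\{x:|x-p|\le\Delta(x)\}$. Compare an arbitrary $p$ with its two grid neighbors, using $1/n'\le\Delta$, and using $0\le G^{-1}\le1$ in the end cells. This gives
$$|G^{-1}(p)-q(p)|\le C\nu\{x:|x-p|\le2\Delta(x)\}.$$
Integrating in $p$ yields, for every measure $\sigma$,
$$
\operatorname{err}(\sigma)\le C\int g_\sigma\,d\nu .
$$
In particular, $\operatorname{err}(\mu_j)\le CE_j$ for short blocks.

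If $\sigma$ is carried by one grid cell, Lemma 5(ii) and (iii) bound the last integral by $C\|(g_\sigma/\Delta)\nu\|$. Any interval is a grid interval together with at most two such fragments. Write $\ell_I$ for Lebesgue measure on $I$. For all intervals $I\subset J$ we therefore have
$$\operatorname{err}(\ell_I)\le C\|(g_{\ell_J}/\Delta)\nu\|.$$
A flat block on $J$ is a signed mixture of such $\ell_I$, with total absolute weight at most $3\inf\psi_j$. Since $\mu_j\ge(\inf\psi_j)\,\ell_J$, it also satisfies $\operatorname{err}(\mu_j)\le CE_j$.

Sum over the blocks and apply Lemma 10. The remainder adds at most $\tau$ to the diameter.

**Part (b).** For $\theta\in[1/4,3/4]^m$, define $P_\theta$ as follows. The prediction is uniform on $\{1,\dots,m\}$. Given $\tilde Y=j$, the outcome is $j/m$ with probability $\theta_j$ and $(j-1)/m$ otherwise. These predictions are monotone. On the cell $[(j-1)/m,j/m)$, the outcome CDF $F_\theta$ equals $(j-\theta_j)/m$.

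For $S\subset\{1,\dots,m\}$, let $\mu_S$ have density $\psi_S$ proportional to $1+\mathbf 1\{j\in S\}$ on cell $j$. Then $\psi_S\le2$. If $\|G-F_\theta\|_\infty\le1/(4m)$, then $G$ maps each cell into its closure. So (1) gives
$$
Q_{\mu_S}(G)-Q_{\mu_S}(F_\theta)=\int_0^1\psi_S\,(F_\theta-G)\,dt=\mathbb E_G\Psi(Y)-\mathbb E_{F_\theta}\Psi(Y),\qquad\Psi(y)=\int_0^y\psi_S .
$$

We first bound the optimal width for a single weight, using an interval tailored to $P_\theta$. If $\|F_n-F_\theta\|_\infty>1/(8m)$, output $[0,1]$. Otherwise, output the RankMatch interval for the mean of $\Psi(Y)$ at level $\alpha/2$, shifted according to the last display.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$. Since $n\ge Cm^2$, it shows that this interval is valid, and that under $P_\theta$ the second branch is taken with probability at least $1-\alpha/2$. Under $P_\theta$ we also have $\operatorname{Var}(\Psi(Y)\mid\tilde Y)\le m^{-2}$. Theorem 1(a) and Lemma 6 give
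$$
w^*_{\mu_S}(P_\theta;n,M)\le C\Big(\frac1{m\sqrt n}+\frac1{\sqrt M}+\frac1n\Big)\le\frac{C}{m\sqrt n}.
$$

Now let $\mathcal C$ be as in the statement. The Varshamov–Gilbert bound provides $e^{cm}$ points of $\{1/2\pm u\}^m$ at mutual $\ell_1$ distance at least $cmu$. Estimate $\theta$ by any of these points $\hat\theta$ with $F_{\hat\theta}\in\mathcal C$.

Up to a constant not depending on $\theta$, $Q_{\mu_S}(F_\theta)$ equals $m^{-2}\sum_j\psi_{S,j}\theta_j$, where $\psi_{S,j}$ is the value of $\psi_S$ on cell $j$. So with probability at least $0.8$, for all $S$,
$$
\Big|\sum_j(1+\mathbf 1\{j\in S\})(\hat\theta_j-\theta_j)\Big|\le\frac{C\Lambda m}{\sqrt n}.
$$
Subtracting the sums for $S=\{j:\hat\theta_j>\theta_j\}$ and for its complement gives $\|\hat\theta-\theta\|_1\le C\Lambda m/\sqrt n$.

The unlabeled predictions carry no information about $\theta$, so the Kullback–Leibler divergence between any two of the datasets is at most $Cn'u^2$. Take $u=c\min(1,\sqrt{m/n'})$ with $c$ small. By Fano's inequality, no estimator identifies every point with probability $0.8$. Therefore
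$$\min(1,\sqrt{m/n'})\le C\Lambda/\sqrt n.$$
The right side is below $1$ when $\Lambda\le m$ and $n/m^2$ is sufficiently large. Hence $n'\ge mn/(C\Lambda^2)$. ∎
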